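# Strong Convergence and Compactness of a Simultaneous Scheme for Inclusion and Equilibrium Problems beyond Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jolaoso, Ogbuisi, Oyewole, Mewomo and Cholamjiak stated a strong convergence theorem for two coupled viscosity sequences, one seeking a common zero of accretive operators and the other a common solution of monotone equilibrium problems. Their setting is a reflexive, strictly convex, smooth Banach space with a weakly continuous duality mapping. We show that the statement fails in every such space that is not a Hilbert space. We then study a scheme that averages the equilibrium resolvents in the dual space. It agrees with theirs in Hilbert spaces, accepts countable families, and needs no restriction on the variation of its parameters. Under a small-gain condition on the coupling, it converges strongly in every reflexive Kadec–Klee space whose norm and dual norm are uniformly Gâteaux differentiable. For Lipschitz couplings this gives a threshold above which the limit system can lose uniqueness. For arbitrary contractions in the original class of spaces, the scheme built from the weakly continuous duality mapping has relatively norm compact orbits, and every cluster point is a pair of solutions. An example in $\ell_p^3$ shows that these orbits need not converge.

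**MSC:** 47H05; 47H06; 47H09; 47J25; 46B20

**Keywords:** simultaneous scheme; accretive operator; equilibrium problem; duality mapping; measure of noncompactness

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$ and normalized duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. For a bifunction $\Theta:C\times C\to\mathbb R$, the equilibrium problem asks for a point of
$$EP(\Theta)=\{z\in C:\Theta(z,y)\ge0\ \text{ for all }y\in C\}.$$
All our bifunctions satisfy the conditions of Blum and Oettli [1]: for $x,y,z\in C$,

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

In a smooth space, an operator $A\subset E\times E$ is accretive if $\langle u-v,J(x-y)\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. We always impose the range condition
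$$\operatorname{dom}A\subset C\subset R(I+\lambda A)\qquad(\lambda>0),\tag{1.1}$$
which holds for $m$-accretive operators with domain in $C$. The resolvent $J^A_\lambda=(I+\lambda A)^{-1}$ is then a nonexpansive self-mapping of $C$ with fixed point set $\mathcal N(A)=A^{-1}(0)$.

The methods of Halpern [2] and Moudafi [3] lead to iterations of the form
$$x_{n+1}=a_nu_n+(1-a_n)S_nx_n,$$
where the anchor $u_n$ is either constant or the image of $x_n$ under a contraction. Zegeye and Shahzad [4] took for $S_n$ an average of finitely many resolvents. Aoyama and Toyoda [5, 6] obtained convergence without conditions on the variation of the parameters. They use strong nonexpansiveness of $\{S_n\}$, which for resolvents comes from uniform convexity.

Equilibrium resolvents in Banach spaces [7] decrease a Bregman distance to the solutions, rather than the norm distance. For resolvents of this type, Kohsaka and Takahashi [8] formed the Halpern average in $E^*$. Their theorem, its extension by Aoyama, Kimura and Kohsaka [9], and the recent hybrid method of Uba [10] all assume uniform convexity.

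Coupled pairs of viscosity sequences were studied by Kraikaew and Saejung [11] in Hilbert spaces and by Liu and Chang [12] in CAT(0) spaces. Jolaoso et al. [13] proposed the Banach space scheme
$$\begin{cases}x_{n+1}=a_nf(y_n)+(1-a_n)\big(\alpha_0x_n+\sum_{k=1}^N\alpha_kJ^{A_k}_{\lambda_n}x_n\big),\\[2pt] y_{n+1}=a_ng(x_n)+(1-a_n)\big(\beta_0y_n+\sum_{i=1}^M\beta_iT^{\Theta_i}_{r_n}y_n\big),\end{cases}\tag{1.2}$$
where $f,g$ are contractions and $T^\Theta_r$ is the resolvent of [7]. They assume that $E$ is reflexive, strictly convex and smooth, with a weakly continuous duality mapping. Their parameters satisfy $\liminf\lambda_n>0$, $\liminf r_n>0$, $a_n\to0$, $\sum a_n=\infty$ and
$$\sum|a_n-a_{n-1}|<\infty\quad\text{or}\quad|a_n-a_{n-1}|/a_n\to0.\tag{1.3}$$
Theorem 3.3 of [13] asserts that $\{x_n\}$ and $\{y_n\}$ converge strongly to points of $Z=\bigcap_k\mathcal N(A_k)$ and $F=\bigcap_iEP(\Theta_i)$ when these sets are nonempty.

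The proof in [13] treats $T_r^\Theta$ as nonexpansive. Proposition 3.1 below shows that the assertion itself is false in every non-Hilbert space of that class. We therefore move the second average to $E^*$, as in [8]. The resulting scheme (3.1) contains (1.2) in Hilbert spaces. It allows countable families and two unrelated anchor sequences, and it does not require (1.3). We prove two theorems about it.

1. **Strong convergence (Theorem 3.6).** Suppose that $E$ is reflexive with the Kadec–Klee property, and that $E$ and $E^*$ have uniformly Gâteaux differentiable norms. This class contains the spaces of [13] and all spaces that are both uniformly convex and uniformly smooth. Under the small-gain condition (H), the scheme converges strongly to the unique solution of its limit system. For Lipschitz couplings, the second one taking values in $E^*$, it suffices that the product of the constants be below the strong monotonicity constant of $J$. Above that constant, uniqueness can fail.

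2. **Compactness for arbitrary contractions (Theorem 3.7).** In the spaces of [13], let the scheme be built from the weakly continuous duality mapping, and let $f,g$ have Lipschitz constants with $\theta_1\theta_2<1$. Then the orbit is relatively norm compact, all its cluster points lie in $Z\times F$, and the limit system is solvable.

The second theorem does not assert convergence for all contractions. Example 3.8 shows that this can fail however small $\theta_1,\theta_2$ are. To our knowledge, neither theorem was previously known outside Hilbert spaces.

Our method is to estimate how each half of the scheme responds to an arbitrary bounded sequence of anchors, and then to close the loop. This follows the pattern of Suzuki's reduction of viscosity methods to Halpern's [14] and of small-gain arguments in control theory [15]. We also use a subsequence selection in the style of Maingé [16] and the asymptotic centre technique of [17, 18]. The key to the second theorem is Lemma 3.5, which shows that neither half increases the measure of noncompactness of its anchors.

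## 2. Preliminaries

From now on $E$ is reflexive, strictly convex and smooth. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Weak continuity always means weak-to-weak sequential continuity.

The space $E$ has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Its norm is *uniformly Gâteaux differentiable* (UG) if, for each $d$, the quotient $(\|x+td\|-\|x\|)/t$ converges as $t\to0$ uniformly for $\|x\|=1$. Equivalently, $J$ is norm-to-weak uniformly continuous on bounded sets. See [19] for these notions. Our main geometric hypothesis is

**(G)** $E$ has the Kadec–Klee property, and both $E$ and $E^*$ are UG.

Let $\mathbb N^*$ be the compact space of free ultrafilters on $\mathbb N$. For a bounded real sequence, $\mathcal U\mapsto\lim_{\mathcal U}t_n$ is continuous on $\mathbb N^*$. Bounded sequences in $E$ or $E^*$ have weak limits along each $\mathcal U$. Bounded subsets of separable reflexive spaces are weakly metrizable, so finitely many such limits are always realized along a single subsequence. Hence sequential hypotheses may be applied along ultrafilters. If $E$ is UG and $\{x_n\}$ is bounded, then
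$$\frac d{dt}\Big|_{t=0}\lim_{\mathcal U}\|x_n-c-td\|^2=-2\lim_{\mathcal U}\langle d,J(x_n-c)\rangle.\tag{2.1}$$

Let $1<p<\infty$, $p'=p/(p-1)$ and $h(x)=\|x\|^p/p$. The generalized duality mapping $J_p=\nabla h$ is a bijection of $E$ onto $E^*$, and $J_2=J$. Its inverse is the duality mapping of $E^*$ with exponent $p'$. The Bregman distance
$$D(x,y)=h(x)-h(y)-\langle x-y,J_py\rangle=\frac{\|x\|^p}p+\frac{\|y\|^p}{p'}-\langle x,J_py\rangle\tag{2.2}$$
is nonnegative, has bounded sublevel sets in each variable, and satisfies
$$D(q,x)-D(q,z)-D(z,x)=\langle q-z,J_pz-J_px\rangle.\tag{2.3}$$
For a nonempty closed convex set $K$ and $v\in E^*$, let $R_Kv$ be the minimizer of $h-v$ on $K$. It is the unique point of $K$ with
$$\langle q-R_Kv,\,v-J_pR_Kv\rangle\le0\qquad(q\in K).\tag{2.4}$$
The generalized projection $\Pi_K=R_KJ_p$ satisfies $D(q,\Pi_Ku)\le D(q,u)$ for $q\in K$.

**Lemma 2.1** ([1, 7, 20]). *The set $EP(\Theta)$ equals the closed convex set $\{z\in C:\Theta(c,z)\le0\ \forall c\in C\}$. For $r>0$ and $x\in E$ there is a unique $z=T^\Theta_rx\in C$ with*
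$$r\Theta(z,c)+\langle c-z,J_pz-J_px\rangle\ge0\qquad(c\in C).$$

The resolvent in (1.2) is the one with $p=2$. By (A2) and (2.3), the point $z=T_r^\Theta x$ satisfies
$$r\Theta(c,z)\le\langle c-z,J_pz-J_px\rangle\quad(c\in C),\qquad D(q,z)+D(z,x)\le D(q,x)\quad(q\in EP(\Theta)).\tag{2.5}$$

The next lemma is the strictly convex version of a theorem of Reich [17]; see also [18]. We recall its short proof.

**Lemma 2.2.** *Let $E$ be UG and let $A$ be accretive with (1.1) and $\mathcal N(A)\ne\emptyset$. For $u\in C$, the curve $\lambda\mapsto J^A_\lambda u$ is continuous and converges strongly as $\lambda\to\infty$ to the unique point $Qu\in\mathcal N(A)$ with*
$$\langle u-Qu,J(z-Qu)\rangle\le0\qquad(z\in\mathcal N(A)).\tag{2.6}$$
*Thus $Q$ is the sunny nonexpansive retraction of $C$ onto $\mathcal N(A)$.*

*Proof.* Continuity follows from the resolvent identity. Let $\lambda_n\to\infty$, $z_n=J^A_{\lambda_n}u$ and $\mathcal U\in\mathbb N^*$. Accretivity gives
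$$\|z_n-z\|^2\le\langle u-z,J(z_n-z)\rangle\qquad(z\in\mathcal N(A)),$$
and $\|z_n-J_1^Az_n\|\le\|u-z_n\|/\lambda_n\to0$. Hence the minimizers of $\lim_{\mathcal U}\|z_n-\cdot\|^2$ on $C$ form a nonempty closed convex $J^A_1$-invariant set. Its unique point $c$ nearest to a given zero of $A$ is fixed by $J^A_1$. By (2.1), $\lim_{\mathcal U}\langle u-c,J(z_n-c)\rangle\le0$. The displayed inequality now gives $z_n\to c$ along $\mathcal U$, and in the limit it gives (2.6) for $c$. At most one zero satisfies (2.6), so $c$ does not depend on $\mathcal U$. ∎

The following is a form of Šmulian's classical argument [19].

**Lemma 2.3.** *Let $\{y_n\},\{z_n\}$ be bounded, and take all limits along $\mathcal U\in\mathbb N^*$. Then $D(z_n,y_n)\to0$ if and only if, for some $\rho\ge0$, we have $\|y_n\|\to\rho$, $\|z_n\|\to\rho$ and $\langle z_n,J_py_n\rangle\to\rho^p$. In this case:*

- *(a) $\langle z_n,J_py_n-J_pz_n\rangle\to0$;*
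- *(b) if $E$ is UG, then $J_py_n-J_pz_n\rightharpoonup0$;*
- *(c) if $E^*$ is UG, then $y_n-z_n\rightharpoonup0$;*
- *(d) if (G) holds and $z_n\equiv z$, then $y_n\to z$.*

*Proof.* The equivalence follows from (2.2) and the equality case of Young's inequality, and (a) is immediate. For (b) we may assume $\rho>0$. For $d\in E$ and $t\downarrow0$,
$$\begin{aligned}t\lim\langle d,J_py_n-J_pz_n\rangle&=\lim\big(\langle z_n+td,J_py_n\rangle+\langle z_n-td,J_pz_n\rangle\big)-2\rho^p\\&\le\rho^{p-1}\lim\big(\|z_n+td\|+\|z_n-td\|-2\|z_n\|\big)=o(t).\end{aligned}$$
Using both $d$ and $-d$ gives (b). Part (c) is (b) in $E^*$ for the sequences $J_pz_n$ and $J_py_n$. Part (d) follows from (c) and the Kadec–Klee property. ∎

**Lemma 2.4.** *Suppose that $E$ has a weakly continuous duality mapping $J_\varphi$ for some gauge $\varphi$. Then (G) holds, and for some $p$ the mapping $J_p$ is weakly continuous. For any such $p$, it is also norm continuous. Moreover, if bounded sequences satisfy $w_n\rightharpoonup w$, $d_n\rightharpoonup0$ and $\|w_n-w\|\to\rho$ along $\mathcal U$, then for every $q\in E$*
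$$\lim_{\mathcal U}\|w_n-q\|^p=\|w-q\|^p+\rho^p,\qquad\lim_{\mathcal U}D(q,w_n)=D(q,w)+\rho^p/p',\tag{2.7}$$
$$\lim_{\mathcal U}\langle w_n-w,J_pw_n\rangle=\rho^p,\qquad\lim_{\mathcal U}\langle d_n,J_pw_n\rangle\le\rho^{p-1}\lim_{\mathcal U}\|d_n\|.\tag{2.8}$$

*Proof.* With $\Psi(t)=\int_0^t\varphi$, the identity of Lim and Xu [21] reads
$$\lim\Psi(\|w_n-q\|)=\Psi(\|w-q\|)+\Psi(\rho).$$
In finite dimensions every $J_p$ is weakly continuous. Otherwise, take unit vectors $e$ and $e_n\rightharpoonup0$. Then $\Psi^{-1}(\Psi(s)+\Psi(t))=\lim\|se+te_n\|$ is positively homogeneous in $(s,t)$. So for each $c>0$ the continuous function $\Psi(c\Psi^{-1}(\cdot))$ is additive, and hence linear. It follows that $\Psi(t)=\Psi(1)t^p$ with $p>1$, so $J_\varphi$ is a constant multiple of $J_p$.

The Lim–Xu identity for $J_p$ is the first formula of (2.7). With weak continuity, it yields the second formula of (2.7) and the first of (2.8). For $t>0$, convexity of $h$ and (2.7) give
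$$pt\lim\langle d_n,J_pw_n\rangle\le\lim\big(\|w_n+td_n\|^p-\|w_n\|^p\big)\le(\rho+t\lim\|d_n\|)^p-\rho^p.$$
Letting $t\downarrow0$ proves (2.8). If $w_n\to w$, then (2.8) and weak continuity give $\langle c_n,J_pw_n-J_pw\rangle\to0$ for every bounded $\{c_n\}$. This is norm continuity.

The Kadec–Klee property follows from (2.7). By weak compactness and injectivity, $J_p^{-1}$ is also weakly continuous. Two bounded sequences whose difference tends to zero have the same weak limit along every ultrafilter. Hence $J_p$ and $J_p^{-1}$ are norm-to-weak uniformly continuous on bounded sets, and both norms are UG. ∎

**Lemma 2.5.** *Let $c_n\in(0,1)$ with $\sum c_n=\infty$, and let $s_n,t_n\ge0$.*

- *(a) If $\{s_n\}$ is bounded, there is $\mathcal U\in\mathbb N^*$ with $\lim_{\mathcal U}s_{n+1}=\limsup s_n$ and $\lim_{\mathcal U}(s_{n+1}-s_n)/c_n\in[0,\infty]$.*
- *(b) If $s_{n+1}\le(1-c_n)s_n+c_nt_n$, then $\limsup s_n\le\limsup t_n$.*
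- *(c) If $s_{n+1}\le\max\{s_n,\kappa t_n+L\}$ and $t_{n+1}\le\max\{t_n,\kappa's_n+L\}$, where $\kappa,\kappa'\ge0$ and $\kappa\kappa'<1$, then both sequences are bounded.*

*Proof.* (a) Put $\sigma=\limsup s_n$. If the claim fails, there are $\varepsilon>0$ and $N$ such that, for $n\ge N$, the inequality $s_{n+1}>\sigma-\varepsilon$ implies $s_n>s_{n+1}+\varepsilon c_n$. Backward induction from any $m>N$ with $s_m>\sigma-\varepsilon$ gives $s_N\ge\varepsilon\sum_{n=N}^{m-1}c_n$. This is impossible for large $m$.

(b) This is the standard lemma of [22].

(c) Enlarge $L$ so that $L\ge s_0,t_0$, and solve $s=\kappa t+L$, $t=\kappa's+L$. By induction, $s_n\le s$ and $t_n\le t$. ∎

## 3. Main Results

We begin by showing that (1.2) has to be changed.

**Proposition 3.1.** *Suppose that the norm of $E$ does not come from an inner product, and let $C=E$. There are bifunctions $\Theta_1,\Theta_2$ with exactly one common solution $q$, and a point $y\ne q$, with the following property. For $g\equiv y$, $y_0=y$, $r_n=1$ and $\beta_0=\beta_1=\beta_2=\frac13$, the scheme (1.2) gives $y_n=y$ for all $n$.*

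*Proof.* Suppose that $J(y-d),Jy,J(y+d)$ are collinear for all $y,d$. On a two-dimensional subspace $E_0$, the duality mapping $J_0x=Jx|_{E_0}$ is a homeomorphism onto $E_0^*$ with the same property. Being injective, it sends each arithmetic progression into a line. By dyadic refinement and continuity, it sends lines into lines. The fundamental theorem of affine geometry and $J_00=0$ show that $J_0$ is linear. Then $\|x\|^2=\langle x,J_0x\rangle$ obeys the parallelogram law on every $E_0$, a contradiction.

So there are $y,d$ such that, with $z_1=y+d$ and $z_2=y-d$, the functionals $v_i=Jy-Jz_i$ are linearly independent. Choose $q$ with $\langle q-z_i,v_i\rangle=0$ for $i=1,2$. Strict monotonicity of $J$ gives $\langle d,v_i\rangle\ne0$. If $q$ lay on the line through $z_1$ and $z_2$, it would therefore equal both points. Hence $q\ne y$, and the segments $[q,z_1]$ and $[q,z_2]$ meet only at $q$.

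Put $\psi_i=\|v_i\|\operatorname{dist}(\cdot,[q,z_i])$ and $\Theta_i(z,c)=\psi_i(c)-\psi_i(z)$. Then $EP(\Theta_i)=[q,z_i]$. Since $v_i$ is constant on this segment, $v_i\in\partial\psi_i(z_i)$, which means $T_1^{\Theta_i}y=z_i$. As $(y+z_1+z_2)/3=y$, the sequence $\{y_n\}$ is constant. ∎

We now fix the data for the rest of the paper. Let $\{A_k\}_{k\ge1}$ be finitely or countably many accretive operators satisfying (1.1). Let $\{\Theta_i\}_{i\ge1}$ be finitely or countably many bifunctions satisfying (A1)–(A4). Assume
$$Z=\bigcap_k\mathcal N(A_k)\ne\emptyset,\qquad F=\bigcap_iEP(\Theta_i)\ne\emptyset.$$
The weights satisfy $\sum_{k\ge0}\alpha_k=\sum_{i\ge0}\beta_i=1$ and are positive, except that $\beta_0=0$ is allowed. The parameters satisfy only

- (i) $\inf_n\lambda_{n,k}>0$ for each $k$, and $\inf_nr_{n,i}>0$ for each $i$;
- (ii) $a_n,b_n\in(0,1)$, $a_n\to0$, $b_n\to0$ and $\sum a_n=\sum b_n=\infty$.

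Define
$$S_n=\alpha_0I+\sum_{k\ge1}\alpha_kJ^{A_k}_{\lambda_{n,k}},\qquad W_n=\beta_0J_p+\sum_{i\ge1}\beta_iJ_pT^{\Theta_i}_{r_{n,i}}.$$
Since $Z$ and $F$ are nonempty, the resolvents are uniformly bounded on bounded sets, so both series converge. Given $f:C\to C$, $G:C\to E^*$ and $x_0,y_0\in C$, our scheme is
$$\begin{cases}x_{n+1}=a_nf(y_n)+(1-a_n)S_nx_n,\\ y_{n+1}=R_C\big(b_nG(x_n)+(1-b_n)W_ny_n\big).\end{cases}\tag{3.1}$$
Its limit system is
$$\hat x=Qf(\hat y),\qquad\hat y=R_FG(\hat x),\tag{3.2}$$
where $Q$ is the sunny nonexpansive retraction of $C$ onto $Z$. The first of our four lemmas shows that $Q$ exists.

**Lemma 3.2.** *Let $E$ be UG, $\mathcal U\in\mathbb N^*$ and $q\in Z$.*

- *(a) For $c\in C$, the limit $S_{\mathcal U}c=\lim_{\mathcal U}S_nc$ exists in norm. If $\|S_{\mathcal U}c-q\|\ge\|c-q\|$, then $c\in Z$. The retraction $Q$ exists and satisfies (2.6) for $z\in Z$.*
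- *(b) Let $\{x_n\}\subset C$ be bounded with $x_{n+1}-S_nx_n\to0$. If $\lim_{\mathcal U}\|x_{n+1}-q\|\ge\lim_{\mathcal U}\|x_n-q\|$, then these limits are equal, and $J_p(x_{n+1}-q)-J_p(x_n-q)\rightharpoonup0$ along $\mathcal U$ for every $p$.*

*Proof.* (a) By (i) and Lemma 2.2, $c_k=\lim_{\mathcal U}J^{A_k}_{\lambda_{n,k}}c$ exists. It is either a zero of $A_k$ or of the form $J_\lambda^{A_k}c$ with $\lambda>0$. In both cases, $c_k=c$ implies $c\in\mathcal N(A_k)$. With $c_0=c$, we have $S_{\mathcal U}c=\sum_{k\ge0}\alpha_kc_k$ and $\|c_k-q\|\le\|c-q\|$. If $\|S_{\mathcal U}c-q\|\ge\|c-q\|$, strict convexity forces $c_k=c$ for all $k$, so $c\in Z$.

Thus $Z$ is the fixed point set of the nonexpansive mapping $S_{\mathcal U}:C\to C$. The accretive operator $I-S_{\mathcal U}$ satisfies (1.1) by the contraction principle, and Lemma 2.2 provides $Q$.

(b) Let $\rho=\lim_{\mathcal U}\|x_{n+1}-q\|$. We can write
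$$x_{n+1}-q=\alpha_0(x_n-q)+(1-\alpha_0)d_n+o(1),\qquad\|d_n\|\le\|x_n-q\|.$$
Hence $\lim_{\mathcal U}\|x_n-q\|=\rho$. Pairing with $J_p(x_{n+1}-q)$ and using $\alpha_0>0$ gives $\lim_{\mathcal U}\langle x_n-q,J_p(x_{n+1}-q)\rangle=\rho^p$. Now apply Lemma 2.3(b). ∎

**Lemma 3.3.** *Let $E$ be UG, let $\{u_n\}\subset C$ be bounded, and let $x_0\in C$ and $x_{n+1}=a_nu_n+(1-a_n)S_nx_n$. Then for every $u\in C$,*
$$\limsup\|x_n-Qu\|\le\limsup\|u_n-u\|.$$

*Proof.* If $\{x_n'\}$ is generated with the constant anchor $u$, then
$$\|x_{n+1}-x'_{n+1}\|\le(1-a_n)\|x_n-x_n'\|+a_n\|u_n-u\|.$$
By Lemma 2.5(b), we may therefore assume $u_n\equiv u$.

Put $q=Qu$, $s_n=\|x_n-q\|$ and $\xi_n=\langle u-q,J(x_n-q)\rangle$. Then $s_n\le\max\{s_0,\|u-q\|\}$ and $x_{n+1}-S_nx_n\to0$. Suppose that $\sigma=\limsup s_n>0$, and consider the compact set
$$\Omega=\{\mathcal U\in\mathbb N^*:\lim\nolimits_{\mathcal U}s_n=\sigma,\ \lim\nolimits_{\mathcal U}\xi_n\ge\sigma^2\}.$$
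Pairing the recursion with $J(x_{n+1}-q)$ gives
$$(1-a_n)s_{n+1}(s_{n+1}-s_n)\le a_n(\xi_{n+1}-s_{n+1}^2),$$
so $\Omega\ne\emptyset$ by Lemma 2.5(a). Define $\mathcal U^-$ by $\lim_{\mathcal U^-}t_n=\lim_{\mathcal U}t_{n-1}$. Lemma 3.2(b), applied to $\mathcal U^-$ with exponent $2$, shows that $\mathcal U\in\Omega$ implies $\mathcal U^-\in\Omega$.

Fix $t>0$ and let
$$m(\mathcal U)=\min_{c\in C}\Big(\lim_{\mathcal U}\|x_n-c\|^2+t\|c-q\|^2\Big).$$
As an infimum of continuous functions, $m$ is upper semicontinuous. Let $\mathcal U$ maximize it on $\Omega$. Let $c$ be a minimizer for $\mathcal U^-$, and put $c'=S_{\mathcal U^-}c$. Then
$$\lim_{\mathcal U}\|x_n-c'\|=\lim_{\mathcal U^-}\|S_nx_n-S_nc\|\le\lim_{\mathcal U^-}\|x_n-c\|.$$
Consequently
$$m(\mathcal U^-)\le m(\mathcal U)\le m(\mathcal U^-)+t\big(\|c'-q\|^2-\|c-q\|^2\big),$$
and $c\in Z$ by Lemma 3.2(a). Minimality of $c$ in the direction $u-c$, together with (2.1) and (2.6), gives
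$$\lim_{\mathcal U^-}\langle u-c,J(x_n-c)\rangle\le t\langle u-c,J(c-q)\rangle=t\langle u-q,J(c-q)\rangle-t\|c-q\|^2\le0.$$
Also $t\|c-q\|^2\le m(\mathcal U^-)\le\sigma^2$. Since $E$ is UG, it follows for large $t$ that
$$\sup_n|\langle u-c,J(x_n-c)\rangle-\xi_n|\le\sigma^2/2.$$
This contradicts $\mathcal U^-\in\Omega$. ∎

**Lemma 3.4.** *Assume (G). Let $v_n=J_pu_n\in E^*$, $y_0\in C$ and $y_{n+1}=R_C(b_nv_n+(1-b_n)W_ny_n)$.*

*(a) For $q\in F$ we have $D(q,y_{n+1})\le(1-b_n)D(q,y_n)+b_n\eta_n$, where*
$$\begin{aligned}\eta_n&=D(q,u_n)-D(y_{n+1},u_n)\\&=\langle y_{n+1}-q,v_n-J_pq\rangle-D(y_{n+1},q)\\&=\langle y_{n+1}-q,v_n-J_py_{n+1}\rangle+D(q,y_{n+1}).\end{aligned}\tag{3.3}$$

*If $\{v_n\}$ is bounded, then so is $\{y_n\}$, and the following hold.*

*(b) If $q\in F$ and $\lim_{\mathcal U}D(q,y_{n+1})\ge\lim_{\mathcal U}D(q,y_n)$, then the weak limit of $y_{n+1}$ along $\mathcal U$ lies in $F$.*

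*(c) For $v\in E^*$ and $q=R_Fv$, there is $\mathcal U\in\mathbb N^*$ with*
$$\limsup D(q,y_n)\le\lim_{\mathcal U}\big(\langle y_{n+1}-q,v_n-v\rangle-D(y_{n+1},q)\big).$$
*In particular, $v_n\to v$ implies $y_n\to R_Fv$.*

*Proof.* (a) Each expression in (3.3) equals $h(q)-h(y_{n+1})+\langle y_{n+1}-q,v_n\rangle$. Put $z_{n,0}=y_n$, $z_{n,i}=T^{\Theta_i}_{r_{n,i}}y_n$ and
$$e_n=\sum_{i\ge0}\beta_i\big(D(z_{n,i},y_n)+D(y_{n+1},z_{n,i})\big)\ge0.$$
By (2.4),
$$0\le b_n\langle q-y_{n+1},J_py_{n+1}-J_pu_n\rangle+(1-b_n)\sum_{i\ge0}\beta_i\langle q-y_{n+1},J_py_{n+1}-J_pz_{n,i}\rangle.$$
Expanding by (2.3) and using (2.5), we obtain
$$D(q,y_{n+1})\le(1-b_n)\big(D(q,y_n)-e_n\big)+b_n\eta_n.\tag{3.4}$$
This proves (a). Since $\eta_n\le D(q,u_n)$, it also proves the boundedness claim.

(b) The sequence $\{\eta_n\}$ is bounded, so (3.4) gives $\lim_{\mathcal U}e_n=0$. Let $\bar y$ be the weak limit of $y_{n+1}$, and fix $i\ge1$. Lemma 2.3(c) gives $z_{n,i}\rightharpoonup\bar y$ along $\mathcal U$. For $c\in C$, Lemma 2.3(a),(b) and condition (i) give
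$$\Theta_i(c,z_{n,i})\le r_{n,i}^{-1}\langle c-z_{n,i},J_pz_{n,i}-J_py_n\rangle\to0\quad\text{along }\mathcal U.$$
By (A4), $\Theta_i(c,\bar y)\le0$. Hence $\bar y\in F$ by Lemma 2.1.

(c) Apply Lemma 2.5(a) to $s_n=D(q,y_n)$. By (a),
$$(1-b_n)(s_{n+1}-s_n)\le b_n(\eta_n-s_{n+1}),$$
so $\limsup s_n\le\lim_{\mathcal U}\eta_n$. Part (b) applies to this $\mathcal U$, and (2.4) then gives $\lim_{\mathcal U}\langle y_{n+1}-q,v-J_pq\rangle\le0$. The second expression in (3.3) yields the estimate. The last assertion follows from Lemma 2.3(d). ∎

For a bounded sequence $w=\{w_n\}$ with weak limit $w_{\mathcal U}$ along $\mathcal U$, define
$$\chi(w)=\sup_{\mathcal U\in\mathbb N^*}\lim_{\mathcal U}\|w_n-w_{\mathcal U}\|.$$
Thus $\chi(w)=0$ exactly when $\{w_n\}$ is relatively norm compact. Suppose that $J_p$ is weakly continuous. By (2.7), $w_{\mathcal U}$ minimizes $\lim_{\mathcal U}\|w_n-\cdot\|$. Therefore, for sequences in $C$,
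$$\chi(\{Tw_n\})\le\theta\chi(w)\quad\text{whenever }T:C\to E\text{ is }\theta\text{-Lipschitz}.\tag{3.5}$$

**Lemma 3.5.** *Let $J_p$ be weakly continuous, let $u=\{u_n\}$ be bounded, and let $w_0\in C$. Consider either of the cases*

- *(I) $u_n\in C$, $w_{n+1}=a_nu_n+(1-a_n)S_nw_n$ and $K=Z$;*
- *(II) $w_{n+1}=R_C(b_nJ_pu_n+(1-b_n)W_nw_n)$ and $K=F$.*

*Then $\chi(w)\le\chi(u)$. If $\chi(u)=0$, every cluster point of $\{w_n\}$ lies in $K$.*

*Proof.* In both cases $\{w_n\}$ is bounded. Write $\chi=\chi(u)$ and set
$$\begin{array}{llll}\text{(I)}&c_n=a_n,&\Delta(q,z)=\|z-q\|^p,&\zeta_n(q)=p\langle u_n-w_{n+1},J_p(w_{n+1}-q)\rangle;\\[2pt]\text{(II)}&c_n=b_n,&\Delta(q,z)=p'D(q,z),&\zeta_n(q)=p'\langle w_{n+1}-q,J_pu_n-J_pw_{n+1}\rangle.\end{array}$$
By (2.7),
$$\lim_{\mathcal U}\Delta(q,w_n)=\Delta(q,w_{\mathcal U})+\lim_{\mathcal U}\|w_n-w_{\mathcal U}\|^p.\tag{3.6}$$
Moreover,
$$\Delta(q,w_{n+1})-\Delta(q,w_n)\le\frac{c_n}{1-c_n}\zeta_n(q)\qquad(q\in K).\tag{3.7}$$
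In case (I), this follows from convexity of $h$ and the identity $w_{n+1}-S_nw_n=\frac{a_n}{1-a_n}(u_n-w_{n+1})$. In case (II), it is Lemma 3.4(a) with the third expression in (3.3).

**Step 1.** *Given $q\in K$ and $\gamma>0$, there is $\varepsilon>0$ with the following property. Suppose that*
$$\Delta(q,w_{n+1})-\Delta(q,w_n)\ge-\varepsilon c_n\tag{3.8}$$
*on a set belonging to $\mathcal V\in\mathbb N^*$. Let $w_{n+1}\rightharpoonup\bar w$ and $\|w_{n+1}-\bar w\|\to\rho$ along $\mathcal V$. Then $\bar w\in K$. If also $\Delta(q,\bar w)\le\varepsilon$, then $\rho\le\chi+\gamma$.*

For any $\varepsilon$, (3.8) implies $\lim_{\mathcal V}\Delta(q,w_{n+1})\ge\lim_{\mathcal V}\Delta(q,w_n)$. In case (II), Lemma 3.4(b) gives $\bar w\in K$. In case (I), Lemma 3.2(b) and the weak continuity and injectivity of $J_p$ give $w_n\rightharpoonup\bar w$ along $\mathcal V$. The equality of limits in that lemma and (2.7) then give $\lim_{\mathcal V}\|w_n-\bar w\|=\rho$. Hence
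$$\|\bar w-S_{\mathcal V}\bar w\|^p+\rho^p=\lim_{\mathcal V}\|S_nw_n-S_n\bar w\|^p\le\rho^p,$$
and $\bar w\in K$ by Lemma 3.2(a).

Next, (3.7) and (3.8) give $\lim_{\mathcal V}\zeta_n(q)\ge-\varepsilon$. By (2.8), we obtain in the two cases respectively
$$\begin{aligned}\rho^{p-1}(\rho-\chi)&\le\varepsilon+\langle u_{\mathcal V}-\bar w,J_p(\bar w-q)\rangle,\\ \rho(\rho^{p-1}-\chi^{p-1})&\le\varepsilon+\langle\bar w-q,J_pu_{\mathcal V}-J_p\bar w\rangle.\end{aligned}$$
The points $u_{\mathcal V}$ and $\bar w$ are bounded independently of $\mathcal V$. Also $\sup\{\|z-q\|:\Delta(q,z)\le\varepsilon\}\to0$ as $\varepsilon\downarrow0$; in case (II) this is Lemma 2.3(d). So when $\Delta(q,\bar w)\le\varepsilon$, the right sides tend to zero with $\varepsilon$, uniformly in $\mathcal V$. For $\rho>\chi+\gamma$, the left sides are bounded below by a positive constant. This proves Step 1.

**Step 2.** Put $m(\mathcal U)=\min_{q\in K}\lim_{\mathcal U}\Delta(q,w_n)$. By (3.6), both conclusions of the lemma follow once we show $m\le\chi^p$ on $\mathbb N^*$. The function $m$ is upper semicontinuous, so it attains its maximum $\sigma$ at some $\mathcal U$.

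There is a bounded set $K_0\subset K$ containing the minimizers for all ultrafilters, as well as all weak cluster points of $\{w_n\}$ that lie in $K$. By (3.7), there is $L>0$ with
$$\Delta(q,w_{n+1})\le\Delta(q,w_n)+Lc_n\qquad(q\in K_0,\ n\ge0).\tag{3.9}$$
Let $\tau_n=\sum_{j<n}c_j$. For $t\le0$, let $n(t)$ be the least index with $\tau_{n(t)}\ge\tau_n+t$. Then $n(0)=n$, and as $n\to\infty$ we have $n(t)\to\infty$ and $\tau_{n(t)}-\tau_n\to t$. Define
$$M(t,q)=\lim_{\mathcal U}\Delta(q,w_{n(t)}),\qquad V(t)=\min_{q\in K}M(t,q).$$
The number $V(t)$ is the value of $m$ at the image of $\mathcal U$ under $n\mapsto n(t)$. Hence $V(t)\le\sigma=V(0)$. By (3.9), $V(t)-Lt$ is nonincreasing.

Fix $\gamma>0$. By Lebesgue's theorem on monotone functions, $V'$ exists almost everywhere and
$$\int_{-\gamma}^0V'(t)\,dt\ge V(0)-V(-\gamma)\ge0.$$
Choose $t\in(-\gamma,0)$ with $V'(t)\ge0$. Let $q$ minimize $M(t,\cdot)$ on $K$, and take $\varepsilon$ from Step 1 for this $q$ and $\gamma$. Then choose $s\in(0,-t)$ so small that
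$$V(t+s)>V(t)-\varepsilon s,\qquad(2L+\varepsilon)s\le\varepsilon.$$
It follows that $M(t+s,q)-M(t,q)>-\varepsilon s$. Hence, for all $n$ in a set belonging to $\mathcal U$, some index $k(n)$ with $n(t)\le k(n)<n(t+s)$ satisfies (3.8).

Apply Step 1 to the image $\mathcal V$ of $\mathcal U$ under $k$. It gives $\bar w\in K$, so $\bar w\in K_0$. Now sum (3.9) for $q$ from $n(t)$ up to $k(n)+1$, and for $\bar w$ from $k(n)+1$ up to $n(t+s)$. In the limit,
$$\Delta(q,\bar w)+\rho^p\le V(t)+Ls,\qquad V(t+s)\le M(t+s,\bar w)\le\rho^p+Ls.$$
Thus $\Delta(q,\bar w)\le(2L+\varepsilon)s\le\varepsilon$, and Step 1 gives $\rho\le\chi+\gamma$. Finally,
$$\sigma=V(0)\le V(t+s)+L|t+s|\le(\chi+\gamma)^p+L\gamma.$$
Letting $\gamma\downarrow0$ completes the proof. ∎

We come to the main theorems. The first uses the following coupling condition.

**(H)** There are a seminorm $|\cdot|$ on $E$ and constants $\kappa_1,\kappa_2\ge0$ with $\kappa_1\kappa_2<1$ such that, for all $x,x',y,y'\in C$,
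$$\begin{gathered}|y-y'|^2\le\langle y-y',J_py-J_py'\rangle,\qquad\|f(y)-f(y')\|\le\kappa_1|y-y'|,\\ \langle y-y',G(x)-G(x')\rangle\le\kappa_2\|x-x'\|\,|y-y'|.\end{gathered}$$

In a Hilbert space with $p=2$, every pair of contractions satisfies (H).

**Theorem 3.6.** *Let $E$ be a real reflexive Banach space satisfying (G), and let the data be as fixed above, with conditions (i) and (ii). Suppose that $f:C\to C$ and $G:C\to E^*$ satisfy (H), and that $G$ is bounded on bounded sets. Then (3.2) has a unique solution $(\hat x,\hat y)\in Z\times F$. For all $x_0,y_0\in C$, the sequences (3.1) converge strongly to $\hat x$ and $\hat y$.*

*Proof.* Let $x,x'\in Z$, $y=R_FG(x)$ and $y'=R_FG(x')$. By (2.4) and (H),
$$|y-y'|^2\le\langle y-y',J_py-J_py'\rangle\le\langle y-y',G(x)-G(x')\rangle\le\kappa_2\|x-x'\|\,|y-y'|.$$
Hence $QfR_FG$ is a $\kappa_1\kappa_2$-contraction of $Z$, and (3.2) has a unique solution.

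Integrating the first inequality of (H) along a segment gives $D(y,y')\ge\frac12|y-y'|^2$ on $C$. Put
$$d_n=\|x_n-\hat x\|,\qquad\rho_n=\sqrt{2D(\hat y,y_n)}\ge|y_n-\hat y|.$$

We first prove boundedness. The first line of (3.1) gives
$$d_{n+1}\le\max\{d_n,\ \kappa_1\rho_n+\|f(\hat y)-\hat x\|\}.$$
Choose $\varepsilon\in(0,1)$ such that $\kappa'=\kappa_2/\sqrt{1-\varepsilon}$ satisfies $\kappa_1\kappa'<1$. Since $D(\cdot,\hat y)$ grows superlinearly, there is $L\ge0$ with
$$\langle y-\hat y,G(\hat x)-J_p\hat y\rangle\le\varepsilon D(y,\hat y)+L\qquad(y\in E).$$
In Lemma 3.4(a), with $q=\hat y$ and $v_n=G(x_n)$, we therefore have
$$\eta_n\le\kappa_2d_n|y_{n+1}-\hat y|-\frac{1-\varepsilon}2|y_{n+1}-\hat y|^2+L\le\frac{(\kappa'd_n)^2}2+L.$$
Thus $\rho_{n+1}\le\max\{\rho_n,\kappa'd_n+\sqrt{2L}\}$. By Lemma 2.5(c), $\{d_n\}$ and $\{\rho_n\}$ are bounded. So are $\{x_n\}$, $\{y_n\}$, $\{f(y_n)\}$ and $\{G(x_n)\}$.

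Let $d=\limsup d_n$ and $\rho=\limsup\rho_n$. Lemma 3.3 with $u=f(\hat y)$ and Lemma 3.4(c) with $v=G(\hat x)$ give
$$d\le\kappa_1\rho,\qquad\frac{\rho^2}2\le\sup_{t\ge0}\Big(\kappa_2d\,t-\frac{t^2}2\Big)=\frac{(\kappa_2d)^2}2.\tag{3.10}$$
Since $\kappa_1\kappa_2<1$, we get $d=\rho=0$. Hence $x_n\to\hat x$, and $y_n\to\hat y$ by Lemma 2.3(d). ∎

Condition (H) is a real restriction. For $C=E=\ell^r$ with $r>2$, only the zero seminorm satisfies its first inequality. The next theorem covers all the spaces and all the contractions considered in [13].

**Theorem 3.7.** *Let $E$ be a real reflexive, strictly convex and smooth Banach space with a weakly continuous duality mapping, and choose $p$ so that $J_p$ is weakly continuous. Let the data be as fixed above, with conditions (i) and (ii). Let $f:C\to C$ and $g:C\to E$ be Lipschitz with constants $\theta_1,\theta_2$, where $\theta_1\theta_2<1$. Generate $\{x_n\},\{y_n\}$ by (3.1) with $G=J_pg$. Then the following hold.*

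- *(a) Both sequences are relatively norm compact, and their cluster points lie in $Z$ and $F$ respectively. In particular, $\operatorname{dist}(x_n,Z)\to0$ and $\operatorname{dist}(y_n,F)\to0$.*
- *(b) The system $\hat x=Qf(\hat y)$, $\hat y=\Pi_Fg(\hat x)$ has a solution.*
- *(c) If one of the sequences converges weakly, then both converge strongly, and their limits solve this system. This is the case when $Z$ or $F$ is a singleton.*
- *(d) If the inequalities in (H) hold merely for $x,x'\in Z$ and $y,y'\in F$, then the solution is unique and $(x_n,y_n)$ converges strongly to it.*

*Proof.* (a) Fix $z\in Z$ and $q\in F$, and put $N(y)=(p'D(q,y))^{1/p}$. By (2.2), $N(y)^p-\|y\|^p=O(1+\|y\|^{p-1})$, so $N(y)-\|y\|$ is bounded on $E$. Lemma 3.4(a) gives $N(y_{n+1})\le\max\{N(y_n),N(g(x_n))\}$. Hence, for some $L$,
$$\begin{aligned}N(y_{n+1})&\le\max\{N(y_n),\ \theta_2\|x_n-z\|+L\},\\ \|x_{n+1}-z\|&\le\max\{\|x_n-z\|,\ \theta_1N(y_n)+L\}.\end{aligned}$$
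Both sequences are bounded by Lemma 2.5(c). Lemma 3.5 and (3.5) give
$$\chi(\{x_n\})\le\theta_1\chi(\{y_n\}),\qquad\chi(\{y_n\})\le\theta_2\chi(\{x_n\}).$$
So both quantities vanish. The anchor sequences are then relatively compact too, and the last assertion of Lemma 3.5 locates the cluster points.

(b) Let $\{u_n\}$ be bounded and $z_n=\Pi_Fu_n$. Let $z_n\rightharpoonup\bar z\in F$ and $\|z_n-\bar z\|\to\rho$ along $\mathcal U$. By (2.4) and (2.8),
$$0\le\lim_{\mathcal U}\langle z_n-\bar z,J_pu_n-J_pz_n\rangle\le\rho\,\chi(u)^{p-1}-\rho^p.$$
Thus $\Pi_F$ does not increase $\chi$. In particular, if $u_n$ converges strongly, then $z_n\to\bar z$ along $\mathcal U$. Passing to the limit in (2.4) shows that $\Pi_F$ is continuous.

The mapping $\Gamma=Qf\Pi_Fg:Z\to Z$ is therefore continuous, and it multiplies $\chi$ by at most $\theta_1\theta_2$. Since $N(\Pi_Fu)\le N(u)$, we also have $\|\Gamma x-z\|\le\theta_1\theta_2\|x-z\|+L'$ for some $L'$. So $\Gamma$ leaves invariant the intersection of $Z$ with a large closed ball centred at $z$.

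The Hausdorff measure of noncompactness $\chi_H(B)$ of a bounded set equals $\sup\{\chi(w):w_n\in B\}$. Indeed, (2.7) shows that a finite $r$-net for $B$ forces $\chi(w)\le r$. Conversely, if $r<\chi_H(B)$, choose $w_n\in B$ at distance greater than $r$ from $\operatorname{conv}\{w_0,\dots,w_{n-1}\}$. Weak cluster points lie in the closed convex hull of the sequence, so $\chi(w)\ge r$.

Hence $\chi_H(\Gamma B)\le\theta_1\theta_2\chi_H(B)$. By the Darbo–Sadovskii theorem [23], a continuous self-mapping of a nonempty bounded closed convex set that contracts $\chi_H$ has a fixed point. This proves (b).

(c) By (a), weak convergence of either sequence is strong. If $\{y_n\}$ converges, so does $\{x_n\}$ by Lemma 3.3. If $x_n\to\hat x$, then $J_pg(x_n)\to J_pg(\hat x)$ by Lemma 2.4. Lemma 3.4(c) gives $y_n\to\hat y=\Pi_Fg(\hat x)$, and Lemma 3.3 gives $\hat x=Qf(\hat y)$.

(d) The uniqueness argument in Theorem 3.6 uses (H) only on $Z$ and $F$, and the bound $D(y,y')\ge\frac12|y-y'|^2$ holds on the convex set $F$. By (a) and continuity,
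$$\limsup\|f(y_n)-f(\hat y)\|=\|f(y)-f(\hat y)\|$$
for some cluster point $y\in F$. Likewise, the right side of the estimate in Lemma 3.4(c) equals $\langle y'-\hat y,G(x)-G(\hat x)\rangle-D(y',\hat y)$ for some cluster points $x\in Z$ and $y'\in F$. With $d,\rho$ as before, we have $|y-\hat y|\le\rho$ and $\|x-\hat x\|\le d$. So (3.10) holds again, and $d=\rho=0$. ∎

The bound $\theta_1\theta_2<1$ cannot be relaxed to equality. For $E=C=\mathbb R$, $p=2$, $A_1=0$, $\Theta_1=0$, $f(y)=y$, $g(x)=x+1$ and $a_n=b_n$, we have $x_n+y_n\to\infty$. The next example shows that compactness in (a) cannot be replaced by convergence.

**Example 3.8.** *Let $E=C=\ell_p^3$ with $p\ne2$, and let $0<\theta<1$. There are data in Theorem 3.7 with $\theta_1=\theta_2=\theta$ for which neither sequence converges.*

Identify $E$ and $E^*$ with $\mathbb R^3$, and let $e=(1,1,1)$. Let $\pi$ be the orthogonal projection onto the plane $V=e^\perp$, which we identify with $\mathbb C$ by a Euclidean isometry. Put $y^\circ=0$ if $p>2$ and $y^\circ=-e$ if $p<2$, so that $J_py^\circ=y^\circ$. Take $A_1=0$, $r_{n,1}=1$, $\beta_0=\beta_1=\frac12$ and
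$$\Theta_1(z,y)=\psi(y)-\psi(z),\qquad\psi(y)=|\langle y-y^\circ,e\rangle|.$$
Then $F=y^\circ+V$. For $y$ near $y^\circ$, the vector $J_py-J_p\Pi_Fy$ is a small multiple of $e$, so $T_1^{\Theta_1}y=\Pi_Fy$.

The mappings $J_p$ near $y^\circ$ and $J_p^{-1}$ near $y^\circ+e$ are $C^1$, and one of them has zero derivative at that point. On small cubes $U_1,U_2$ centred at these points, the product of their Lipschitz constants is therefore as small as we wish. Let $P_j$ be the coordinatewise truncation onto $U_j$, and put
$$f(y)=\kappa\,\pi J_pP_1y,\qquad g(x)=J_p^{-1}P_2\big(y^\circ+e+2\mathrm i\,\kappa^{-1}\pi x\big).$$
For small cubes and a suitable $\kappa>0$, both mappings are $\theta$-contractions.

Let $a_n=b_n=1/(n+n_0)$ with $n_0\ge2$, and start with $x_0\in V$. Write $x_n=\kappa\xi_n$ and $J_py_n=y^\circ+w_n+t_ne$, where $\xi_n,w_n\in V$. Then $J_p\Pi_Fy_n=y^\circ+w_n+\tau(w_n)e$ for a continuous function $\tau$ with $\tau(0)=0$. While the truncations are inactive and $y_n$ is near $y^\circ$, the scheme reads
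$$\begin{gathered}\xi_{n+1}=(1-a_n)\xi_n+a_nw_n,\qquad w_{n+1}=(1-a_n)w_n+2\mathrm ia_n\xi_n,\\ t_{n+1}=a_n+\tfrac12(1-a_n)\big(t_n+\tau(w_n)\big).\end{gathered}$$
Take $t_0=0$ and $w_0=(1+\mathrm i)\xi_0\ne0$. Each step multiplies both $\xi_n$ and $w_n$ by $1+\mathrm ia_n$. Therefore
$$|w_0|\le|w_n|\le2|w_0|,\qquad|t_n|\le\frac2{n_0}+\max_{|w|\le2|w_0|}|\tau(w)|.$$
For large $n_0$ and small $w_0$, induction shows that these formulas remain valid for all $n$. Since $\sum\arctan a_n=\infty$ and $a_n\to0$, each of $\{\xi_n\}$ and $\{w_n\}$ clusters on a whole circle. ∎

**Remark 3.9.** Neither theorem requires $E$ to have an equivalent uniformly convex norm. For example, the $\ell^2$-sum of the spaces $\ell_k^k$, $k\ge2$, is not superreflexive. It is reflexive, strictly convex and smooth, and its duality mapping acts blockwise and is weakly continuous.

We record three consequences.

**1.** In a Hilbert space, take $p=2$ and $G=g:C\to C$. The argument of $R_C$ in (3.1) then lies in $C$, so we recover the original scheme.

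**Corollary 3.10.** *Let $E$ be a Hilbert space and let $f,g:C\to C$ be Lipschitz with $\theta_1\theta_2<1$. Under (i) and (ii), the sequences*
$$x_{n+1}=a_nf(y_n)+(1-a_n)S_nx_n,\qquad y_{n+1}=b_ng(x_n)+(1-b_n)W_ny_n$$
*converge strongly to the unique pair with $\hat x=P_Zf(\hat y)$ and $\hat y=P_Fg(\hat x)$, where $P$ denotes the metric projection.*

Together with Proposition 3.1, this shows that [13, Theorem 3.3] is true in a space of its class if and only if that space is a Hilbert space.

**2.** For Lipschitz couplings, the threshold is the constant
$$\mu(E)=\inf_{y\ne y'}\frac{\langle y-y',Jy-Jy'\rangle}{\|y-y'\|^2}.$$
For $L^r$ with $1<r\le2$ and dimension at least two, $\mu(E)=r-1$; see [24].

**Corollary 3.11.** *Assume (G), (i) and (ii). Let $p=2$ and $L_1,L_2>0$.*

- *(a) If $L_1L_2<\mu(E)$, the conclusion of Theorem 3.6 holds for every $L_1$-Lipschitz $f:C\to C$ and every $L_2$-Lipschitz $G:C\to E^*$.*
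- *(b) If $L_1L_2>\mu(E)$, there are data with $C=E$ and these Lipschitz constants for which (3.2) has at least two solutions.*

*Proof.* For (a), take $|\cdot|=\sqrt{\mu(E)}\,\|\cdot\|$ and $\kappa_j=L_j/\sqrt{\mu(E)}$ in (H).

For (b), choose $y\ne y'$ with
$$c=\frac{\langle y-y',Jy-Jy'\rangle}{\|y-y'\|^2}\le L_1L_2,$$
and put $e=(y-y')/\|y-y'\|$. Take $A_1=0$ and $\Theta_1(z,w)=\psi(w)-\psi(z)$ with $\psi=\operatorname{dist}(\cdot,[y',y])$. Then $Q=I$ and $F=[y',y]$. Define
$$f(z)=L_1z,\qquad G(x)=Jy'+c\,\langle x/L_1-y',Je\rangle\,Je.$$
We have $G(f(y'))=Jy'$ and $\langle e,G(f(y))\rangle=\langle e,Jy\rangle$. By (2.4), both $(f(y'),y')$ and $(f(y),y)$ solve (3.2). ∎

**3.** One-way coupling needs no Lipschitz condition. The following is immediate from Lemmas 3.4(c) and 3.3.

**Corollary 3.12.** *Assume (G), (i) and (ii). If $G\equiv v$ is constant and $f:C\to C$ is continuous, then the sequences (3.1) satisfy $y_n\to R_Fv$ and $x_n\to Qf(R_Fv)$.*

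## 4. Applications

We describe three families of problems that fit the data of Section 3.

### 4.1. Convex Minimization Problems

Let $\psi_i:C\to\mathbb R$ be convex and lower semicontinuous. The bifunctions $\Theta_i(z,y)=\psi_i(y)-\psi_i(z)$ satisfy (A1)–(A4). Here $F$ is the set of common minimizers, and $T_r^{\Theta_i}x$ minimizes $r\psi_i+D(\cdot,x)$ on $C$.

### 4.2. Fixed Points of Pseudocontractive Mappings

Let $T_k:C\to C$ be continuous and pseudocontractive, so that $A_k=I-T_k$ is accretive. For $u\in C$ and $\lambda>0$, the mapping $(u+\lambda T_k)/(1+\lambda)$ is a continuous strongly pseudocontractive self-mapping of $C$. It therefore has a fixed point [25], which is condition (1.1). Here $Z$ is the set of common fixed points.

### 4.3. Monotone Variational Inequalities

Let $B_i:C\to E^*$ be monotone and hemicontinuous. The bifunctions $\Theta_i(z,y)=\langle y-z,B_iz\rangle$ satisfy (A1)–(A4). Here $F$ is the set of common solutions of the corresponding variational inequalities.

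Substituting these data in Section 3 gives the following result.

**Theorem 4.1.** *Let $\{A_k\}$ be accretive operators satisfying (1.1), for instance those of 4.2, and let each $\Theta_i$ be of the form in 4.1 or 4.3. Suppose that the families are at most countable, that $Z$ and $F$ are nonempty, and that the weights and parameters are as in Section 3. Under the assumptions of Theorem 3.6 on $E$, $f$ and $G$, the scheme (3.1) converges strongly to the unique solution of (3.2). Under the assumptions of Theorem 3.7 on $E$, $p$, $f$ and $G=J_pg$, its orbit is relatively norm compact, and all its cluster points lie in $Z\times F$.*
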